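# The smallest balanced staged trees containing a homogeneous Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duarte and Solus proved that the staged tree of a DAG is balanced exactly when the DAG is perfect, and asked whether balanced staged trees carry an analogue of treewidth. We study the least dimension of a balanced staged tree model containing a given staged tree model. It equals the number of additions needed to compute the interpolating polynomial by additions and multiplications. For the homogeneous Markov chain with $d\ge2$ states and $n\ge2$ steps, it has order $d^3\log(1+n/d)$ when $n$ is at most a fixed power of $d$, and order $\log n$ when $d$ is fixed. The smallest decomposable model on the same variables that contains the chain has dimension of order $d^2n$. For $d\ge3$ and trees that reveal one variable at each vertex, we find the exact minimum for every $n$.

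## 1. Introduction

A staged tree describes a discrete statistical model by a probability tree in which some vertices share their transition probabilities [SA08]. The *balanced* staged trees give log-linear models [DG20] with rational maximum likelihood estimators [DMS21]. Duarte and Solus showed that the staged tree of a directed acyclic graph (DAG) is balanced if and only if its model is decomposable [DS21, Theorem 3.1]. Since inference in a DAG model proceeds by covering it with a small decomposable model, they asked whether balanced trees lead to similar complexity bounds [DS21, Section 5].

Their theorem concerns stratified trees, in which different variables never share parameters. The simplest model outside this setting is the homogeneous Markov chain with $d$ states and $n$ steps. Its DAG is a path, and it has $d^2-1$ parameters. Its staged tree is not balanced for $n\ge2$, and we ask how many parameters a balanced model containing it must have.

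Our main result, Theorem 3.1, answers this up to a constant factor in two ranges. The order is $d^3\log(1+n/d)$ when $n$ is at most a fixed power of $d$, and $\log n$ when $d$ is fixed. The lower bounds apply to balanced trees of every shape. So once parameters are tied, no function of the treewidth and the number of parameters bounds the size of a balanced cover. On the other hand, such a cover can be exponentially smaller than every decomposable one.

The proof uses Theorem 3.2, which holds for all staged trees. It identifies the least dimension of a balanced cover with the number of additions needed to compute the interpolating polynomial. Theorem 4.1 gives an exact formula for the chain when $d\ge3$ and the covering tree reveals one variable at a time.

The toric version of the homogeneous chain was studied in [TH12], and [GKK+26] contrasts its algebra with that of the decomposable, nonhomogeneous chain. Computing network polynomials by circuits is a standard approach to inference [D03]. Our Lemma 3.3 is a polynomial counterpart of the structure theorem for balanced trees in [GMN22, Theorem 3.1]. Our construction is repeated squaring, read as a rule for sampling midpoints. Related logarithmic upper bounds appear in [FGNS18].

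For the lower bounds we use parse trees in the manner of Jerrum and Snir [JS82], who treated products of distinct matrices. Jukna and Schnitger [JS16] treated path problems in the more restrictive model of switching networks. We know of no earlier proof that the logarithmic factor in $d^3\log(1+n/d)$ is necessary for powers of a single matrix.

## 2. Staged trees and Markov chains

Throughout, $\log$ has base $2$.

**Definition 2.1.** A *staged tree* $\mathcal T$ is a finite rooted tree with labeled edges such that

1. every non-leaf vertex has at least two outgoing edges, and these have distinct labels, and
2. the sets of outgoing labels of any two vertices are equal or disjoint.

Non-leaf vertices with the same outgoing labels form a *stage*.

A stage may meet several levels, and it may occur repeatedly on one path. For a leaf $x$ and a label $\theta$, let $N_\theta(x)$ count the edges labeled $\theta$ on the path to $x$, and put $m_x=\prod_\theta\theta^{N_\theta(x)}$. The model $\mathcal M(\mathcal T)$ consists of the vectors $(m_x)_x$ obtained by giving the labels positive values that sum to one in each stage.

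The value of a label is then the conditional probability of any edge that carries it. So the parametrization is injective, and the model has dimension
$$\dim\mathcal T=\sum_s(k_s-1),$$
where $k_s$ is the number of labels of stage $s$.

For a vertex $v$, let $t(v)$ be the sum over all paths from $v$ to a leaf of the product of their labels. The *interpolating polynomial* of $\mathcal T$ is $t(\mathcal T)=\sum_xm_x$.

**Definition 2.2.** A staged tree is *balanced* if $t(v_i)t(w_j)=t(v_j)t(w_i)$ for all $v,w$ in the same stage and all $i,j$. Here $v_i$ and $w_i$ are the children reached by the $i$th label of the stage.

Let $L_{\mathcal T}$ be the real span of the functions $N_\theta$ and the constant function. The first part of the next lemma is due to [DG20].

**Lemma 2.1.** *Let $\mathcal B$ be a balanced staged tree.*

1. *$\mathcal M(\mathcal B)$ is the set of positive distributions $p$ with $\log p\in L_{\mathcal B}$.*
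2. *If $\mathcal T$ has the same set of leaves, then $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal B)$ if and only if $L_{\mathcal T}\subseteq L_{\mathcal B}$.*

*Proof.* Clearly $\log p\in L_{\mathcal B}$ for $p\in\mathcal M(\mathcal B)$. Conversely, if $\log p\in L_{\mathcal B}$, then $p_x=m_x/t(\mathcal B)$ for some positive values of the labels. Give the edge $v\to v_i$, with label $\theta_i$, the probability $\theta_it(v_i)/t(v)$. By balance this depends only on the label. The product along the path to $x$ is $p_x$, which proves (1).

For (2), a point of $\mathcal M(\mathcal T)$ with parameters $\alpha$ has $\log p=\sum_\theta N_\theta\log\alpha_\theta$. The vectors $(\log\alpha_\theta)_\theta$ satisfy no nontrivial linear relation, since any one $\alpha_\theta$ can tend to zero while the others have positive limits. So the functions $\log p$ have the same span as the $N_\theta$, and (2) follows from (1). $\square$

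### 2.1. The staged tree of a homogeneous Markov chain

Let $X_0,\dots,X_n$ take values in $[d]=\{1,\dots,d\}$, where $d\ge2$. The tree $\mathcal T_{n,d}$ reveals these variables in order. The labels at the root are $\pi_1,\dots,\pi_d$, and those at the vertex $x_0\cdots x_h$ are $a_{x_h1},\dots,a_{x_hd}$. With $A=(a_{ij})$, its interpolating polynomial is
$$Z_{n,d}=\pi^{\mathsf T}A^n\mathbf 1 .$$

For $n\ge2$ this tree is not balanced. Indeed, take $v$ and $w$ in the same stage, at distances one and two from the leaves. Then $t(v_j)=1$ for all $j$, whereas $t(w_j)=a_{j1}+\dots+a_{jd}$ depends on $j$.

## 3. Balanced covers

**Definition 3.1.** A *balanced cover* of $\mathcal T$ is a balanced staged tree $\mathcal B$, together with a bijection between the leaves of the two trees, such that $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal B)$. We write $\beta(\mathcal T)$ for the least dimension of a balanced cover, and $\beta(n,d)=\beta(\mathcal T_{n,d})$.

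**Example 3.1.** By [DS21, Theorem 3.1], the nonhomogeneous chain is a balanced cover of $\mathcal T_{n,d}$. It has dimension $(d-1)(1+dn)$. No smaller decomposable model on $X_0,\dots,X_n$ contains the homogeneous chain. The log-linear space of such a model must contain $N_{a_{11}}$, which has a nonzero interaction between any two consecutive variables, so its graph must contain the path.

Now let $n=2^h$. Reveal $X_0$ and $X_n$, then $X_{n/2}$, then $X_{n/4}$ and $X_{3n/4}$, and so on. Let the stage of each midpoint record only the length of its interval and the values at the two ends. The proof of Lemma 3.4 shows that this is a balanced cover, of dimension $(d-1)(1+d+d^2h)$. For a binary chain with $1024$ steps, the two dimensions are $2049$ and $43$.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for all $n,d\ge2$,*
$$c\,\Big(d^3\log\big(1+\min\{d,\,n/d\}\big)+d^2\log n\Big)\ \le\ \beta(n,d)\ \le\ 4d^3\log(1+n/d).$$
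*In particular,*

1. *for each fixed $\gamma$, we have $\beta(n,d)=\Theta\big(d^3\log(1+n/d)\big)$ in the range $n\le d^\gamma$, and*
2. *for each fixed $d$, we have $\beta(n,d)=\Theta(\log n)$.*

To prove this we translate covers into computations. A *program with $m$ additions* consists of *sums* $F_s=Q_{s,1}+Q_{s,2}$, for $s\in[m]$, and an output $Q_0$. Each $Q_{s,i}$ is a formal product of variables and of sums $F_r$ with $r<s$. The output is a formal product of variables and sums. Repeated factors and empty products are allowed. These $2m+1$ products are the *terms* of the program.

Let $\operatorname{add}(P)$ be the least number of additions in a program with output $P$. Equivalently, it is the least number of addition gates in a $\{+,\times\}$-circuit that computes $P$ from the variables and the constant $1$.

**Theorem 3.2.** *Every staged tree $\mathcal T$ satisfies $\beta(\mathcal T)=\operatorname{add}(t(\mathcal T))$.*

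### 3.1. Proof of Theorem 3.2

We first describe the polynomials of a balanced tree.

**Lemma 3.3.** *The stages of a balanced tree $\mathcal B$ can be ordered so that the following holds. Each stage $s$ has a polynomial $F_s=\sum_i\theta_{s,i}G_{s,i}$, where the $\theta_{s,i}$ are its labels and each $G_{s,i}$ is a product of polynomials $F_r$ with $r<s$. For each vertex $v$ in stage $s$ we have $t(v)=H_vF_s$, where $H_v$ is a product of polynomials $F_r$.*

*Proof.* The height of a vertex is the length of a longest path from it to a leaf. The height of a stage is the least height of its vertices. Order the stages by height.

We argue by induction on $\eta\ge1$. Suppose that irreducible, pairwise nonproportional $F_r$ have been defined for the stages of height below $\eta$. Suppose also that $t(u)$ is a product of them for every vertex $u$ of height below $\eta$.

For a stage $s$ of height $\eta$, choose a vertex $w$ of that height in $s$. Let $G_{s,i}$ be $t(w_i)$ divided by the largest product of the $F_r$ that divides all $t(w_j)$. The $G_{s,i}$ have no common factor and involve only labels of lower stages. So $F_s$ is a linear form in the labels of $s$ with coprime coefficients, and is irreducible. No other polynomial defined so far involves these labels.

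Now let $v$ be any vertex of height $\eta$, and let $s$ be its stage. Balance gives $t(v_i)G_{s,j}=t(v_j)G_{s,i}$. Thus $H_v=t(v_i)/G_{s,i}$ does not depend on $i$. It is a product of integer powers of the $F_r$. No exponent is negative, since the $G_{s,i}$ are coprime. Finally, $t(v)=\sum_i\theta_{s,i}t(v_i)=H_vF_s$. $\square$

A *parse* of a program is a rooted tree built as follows. The root is a node carrying $Q_0$. A node carrying a term has one *variable leaf* for each of its variable factors. For each factor $F_s$, it has one child node carrying either $Q_{s,1}$ or $Q_{s,2}$. The monomial of a parse is the product of its variable leaves. By distributivity, the output is the sum of the monomials of all parses.

*Proof of Theorem 3.2.* Take a program for $t(\mathcal T)$ with $m$ additions. We build a tree $\mathcal B$ whose vertices carry lists of sums. The root carries the sums that are factors of $Q_0$, with multiplicity. A vertex with an empty list is a leaf. A vertex whose list begins with $F_s$ has two edges, labeled $\theta_{s,1}$ and $\theta_{s,2}$. At its $i$th child, this entry of the list is replaced by the sums that are factors of $Q_{s,i}$.

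Define $\widehat F_s=\sum_i\theta_{s,i}\widehat Q_{s,i}$, where $\widehat Q_{s,i}$ is the product of the $\widehat F_r$ over the factors $F_r$ of $Q_{s,i}$. By induction, $t(v)$ is the product of the $\widehat F_r$ over the list of $v$. For $v$ in stage $s$ the ratio $t(v_1)/t(v_2)$ is therefore $\widehat Q_{s,1}/\widehat Q_{s,2}$. So $\mathcal B$ is balanced, and $\dim\mathcal B\le m$.

The leaves of $\mathcal B$ correspond to the parses. We can thus match them with the leaves $x$ of $\mathcal T$ so that each parse has monomial $m_x$. The exponents of this monomial are affine functions of the numbers of times the parse uses each summand. Hence $L_{\mathcal T}\subseteq L_{\mathcal B}$, and Lemma 2.1 gives $\beta(\mathcal T)\le m$.

Conversely, let $\mathcal B$ be a balanced cover. By Lemma 2.1 there are monomials $\mu_0$ and $\mu_{s,i}$ in the labels of $\mathcal T$, with real exponents, such that
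$$m_x=\mu_0\prod_{s,i}\mu_{s,i}^{N_{\theta_{s,i}}(x)}\qquad\text{for all leaves }x.$$
Substitute $\mu_{s,i}$ for $\theta_{s,i}$ in Lemma 3.3, and multiply $t(\mathcal B)$ by $\mu_0$. This computes $t(\mathcal T)$ with $\sum_s(k_s-1)=\dim\mathcal B$ additions, but the exponents are real.

To correct them, let $\nu_s$ be the monomial whose exponent vector is the coordinatewise minimum over the monomials of the substituted $F_s$. Compute $F_s/\nu_s$ in place of $F_s$. The monomial factor of the $i$th summand becomes $\mu_{s,i}\nu_s^{-1}\prod\nu_r$, with the product taken over the factors of $G_{s,i}$. Since nothing cancels, its exponents are nonnegative.

They are also integers. The identity $t(v)=H_vF_s$ shows that the ratio of two monomials of the substituted $F_s$ has the form $m_x/m_y$. So all exponent vectors of $F_s$, and that of $\nu_s$, agree modulo integers.

Finally, the monomial factor of the output becomes the greatest common divisor of the $m_x$. Hence $\operatorname{add}(t(\mathcal T))\le\dim\mathcal B$. $\square$

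### 3.2. Proof of Theorem 3.1

We need one construction and three lower bounds.

#### 3.2.1. The construction

Call a finite set $S$ of integers greater than one an *addition set* if each of its elements is a sum of two elements of $S\cup\{1\}$. In other words, $S\cup\{1\}$ is an addition chain. Put
$$g(n,d)=\min\{\,r+d|S| : S\text{ is an addition set and $n$ is a sum of $r$ elements of }S\cup\{1\}\,\}.$$
Repetitions are allowed in these sums.

**Lemma 3.4.** *The tree $\mathcal T_{n,d}$ has a balanced cover that reveals the variables in a fixed order and has dimension at most $(d-1)(1+d\,g(n,d))$. Moreover,*
$$d\ln(1+n/d)\le g(n,d)\le4d\log(1+n/d).$$

*Proof.* Choose $S$ and $n=n_1+\dots+n_r$ attaining the minimum. For each $N\in S$, fix $k_N$ such that $k_N$ and $N-k_N$ lie in $S\cup\{1\}$. Two revealed variables at distance $N$, with values $i,j$ and no revealed variable between them, enclose a *gap of type $(N,i,j)$*.

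Reveal $X_0$ at the root. For $h=1,\dots,r$, reveal $X_{n_1+\dots+n_h}$ in the stage $(h,i)$, where $i$ is the value revealed just before. Then, as long as a gap with $N\ge2$ remains, take the leftmost one and reveal the variable $k_N$ steps from its left end. The stage used is the type of that gap. Label each edge by its stage and the value revealed. There are at most $1+dr+d^2|S|$ stages, each with $d$ labels.

Put $F_{1,i,j}=G_{r+1,i}=1$ and
$$F_{N,i,j}=\sum_u\theta_{N,i,j,u}\,F_{k_N,i,u}F_{N-k_N,u,j},\qquad G_{h,i}=\sum_u\theta_{h,i,u}\,F_{n_h,i,u}G_{h+1,u}.$$
By induction from the leaves, $t(v)$ for a non-root vertex is the product of the $F$'s over its gaps, times $G_{h,i}$ if $v$ is in stage $(h,i)$. Up to a common factor, the polynomials of its children are therefore the coefficients of the labels in one of these two formulas. So the tree is balanced.

The transitions $i\to j$ are the gaps of type $(1,i,j)$, and each label determines the types of the gaps that its edge creates. Thus $N_{a_{ij}}$ is a linear combination of the new label counts. So is $N_{\pi_i}$. By Lemma 2.1 the tree is a cover.

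If $n\le d$, then $S=\emptyset$ gives $g\le n\le d\log(1+n/d)$. If $n>d$, take $k=\lfloor\log(n/d)\rfloor$ and $S=\{2,4,\dots,2^k\}$. Then $n$ is a sum of fewer than $2d$ copies of $2^k$ and at most $k$ smaller powers of two. Hence $g\le2d+k+dk\le4d\log(1+n/d)$.

Conversely, $n\le r2^{|S|}$. So $1+n/d\le(1+r/d)2^{|S|}\le e^{r/d+|S|}$, which gives the lower bound. $\square$

#### 3.2.2. A bound for all lengths

We use two standard facts about programs; compare [JS82].

*Restriction.* Assign weights to the variables and keep only the monomials of $P$ of largest weight. This does not increase $\operatorname{add}(P)$, because nothing cancels and we may do the same to every sum and term. Setting variables equal to $1$ does not increase it either.

*Exchange.* In an optimal program for $P$, every term occurs in some parse. Let $U$ be a term or a factor at some position of a parse. Its *complement* is the product $\mu$ of the variable leaves outside that position. Then $\mu U\le P$ coefficientwise. So a linear function of the exponents that is constant on the monomials of $P$ takes one value on the monomials of $U$, and one value on its complements.

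**Lemma 3.5.** *For $n,d\ge2$ we have $\operatorname{add}(Z_{n,d})\ge\lfloor d^2/4\rfloor(\log n-\tfrac12)$.*

*Proof.* Split $[d]$ into sets $I$ and $K$ of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Restrict to walks that start in $I$ and use only loops and arcs from $I$ to $K$. Restrict further to those that use such an arc, and set $\pi=\mathbf 1$. This leaves
$$P=\sum_{i\in I,\,k\in K}a_{ik}\sum_{\tau=0}^{n-1}a_{ii}^\tau a_{kk}^{n-1-\tau}.$$

Take an optimal program for $P$, with $m$ sums. All coefficients of $P$ equal one. Hence every sum has at least two distinct monomials. Also, no sum $F$ occurs twice in one parse, since that would give $\mu F^2\le P$. There are thus at most $2^m$ parses, which settles $d=2$. Assume $d\ge3$.

Say that a sum *belongs to* $(i,k)$ if it involves only $a_{ii}$, $a_{ik}$ and $a_{kk}$. Each sum is homogeneous and so involves at least two variables. It therefore belongs to at most one pair. Let $m_{ik}$ count the sums belonging to $(i,k)$, and call the sums belonging to no pair *mixed*.

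Consider the parse of one of the $n$ monomials containing $a_{ik}$. The path from the root to the leaf $a_{ik}$ passes through a mixed sum, because $P$ involves more than one pair. Let $F$ be the lowest such sum, and $Q$ the summand chosen there. Every monomial of $Q$ contains $a_{ik}$. By exchange, $Q$ involves only the three variables of $(i,k)$. So all sums that can occur below $Q$ belong to $(i,k)$, and $Q$ has at most $2^{m_{ik}}$ monomials.

Since $F$ is mixed, one of its monomials contains an arc $a_{i'k'}\ne a_{ik}$ from $I$ to $K$. The complement of $F$ can involve only a variable shared by these two pairs. There is at most one such variable, and the degree of the complement is fixed. So the complement is determined by $F$.

Let $b_{ik}$ be the number of summands $Q$ that arise in this way for $(i,k)$. We have shown that
$$n\le b_{ik}2^{m_{ik}}\le2^{m_{ik}+(b_{ik}+1)/2}.$$
Each mixed sum has two summands, and each summand arises for at most one pair. Therefore $m\ge\sum_{i,k}(m_{ik}+b_{ik}/2)\ge|I||K|(\log n-\frac12)$. $\square$

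#### 3.2.3. Walks with a simple middle part

Put $q=\lfloor d/3\rfloor$, and choose disjoint sets $I,J,K$ of $q$ states each. Allow only the following transitions:

- loops in $I$ and loops in $K$;
- *entry arcs* from $I$ to $J$;
- arcs between distinct states of $J$;
- *exit arcs* from $J$ to $K$.

Let $P$ be the sum of the monomials in the $a_{ij}$ of all allowed walks of length $n$ from $I$ to $K$. As before, restriction gives $\operatorname{add}(P)\le\operatorname{add}(Z_{n,d})$. Fix an optimal program for $P$, and let $M\le2\operatorname{add}(Z_{n,d})+1$ be its number of terms.

Every monomial of $P$ has degree $n$, one entry arc and one exit arc. It has *divergence* zero at each state of $J$, where divergence means outgoing arcs minus incoming arcs. Its loops in $I$ are at the tail of its entry arc, and its loops in $K$ are at the head of its exit arc.

Fix $\ell$ with $2\le\ell\le\min\{q,n-1\}$. A *test walk* is given by $i\in I$, $k\in K$, an integer $0\le\tau<n-\ell$, and distinct states $v_1,\dots,v_\ell\in J$. It makes $\tau$ loops at $i$, follows the *path arcs*
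$$e_0=(i,v_1),\quad e_1=(v_1,v_2),\quad\dots,\quad e_\ell=(v_\ell,k),$$
and spends the remaining steps at $k$. Fix one parse for the monomial of each test walk. Each $e_p$ is then exactly one leaf of this parse. From now on we consider only terms used in these parses.

Deleting a node from a parse leaves *branches*: one for each factor of its term, and the part above it, which is empty for the root. By exchange, the degree of each branch, its divergences, and its numbers of entry and exit arcs depend only on the term.

Call $v_p$ a *break* of the node if $e_{p-1}$ and $e_p$ lie in different branches. The breaks are exactly the states of $J$ at which some branch has nonzero divergence. So the set of breaks depends only on the term.

Call a term *rare* if the test walks using it all have the same $i$, or all have the same $k$, or have at most $\ell$ different values of $\tau$.

**Lemma 3.6.**

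1. *If $e_0$ and $e_\ell$ lie in different branches of a node, then its term is rare.*
2. *Suppose a term is not rare and has exactly three breaks. In every test walk using it, the breaks occur at positions $p$, $p+\lambda_1$ and $p+\lambda_1+\lambda_2$ for some $p$. Their order and the numbers $\lambda_1,\lambda_2$ depend only on the term.*

*Proof.* Let $Q$ be a term that is not rare. We claim that all loops at $i$ lie in the branch of $e_0$.

Suppose first that $e_0$ lies in the branch of a factor $U$. Since $Q$ is used with two values of $i$, the factor $U$ has monomials whose entry arcs have different tails. By exchange, its complement contains no loop in $I$.

Suppose next that $e_0$ lies above $Q$. If a monomial of $Q$ contained a loop at $i'\in I$, exchange would force $i=i'$ in every test walk using $Q$. This proves the claim. In the same way, all loops at $k$ lie in the branch of $e_\ell$.

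Suppose these two branches were different. The branch of $e_0$ would consist of $\tau$ loops and between $1$ and $\ell$ path arcs. Its degree is fixed, so $\tau$ could take at most $\ell$ values. This contradiction proves (1).

If $Q$ has three breaks, the two segments between them lie in two further branches, which contain no other variable leaves. These are the only branches of positive degree without an entry arc. Their divergences give the ordered endpoints of the segments, and their degrees give the lengths. This proves (2). $\square$

**Lemma 3.7.** *If $q\ge2$ and $n\ge3$, then $M\ge\binom q2\min\{q,(n-2)/2\}$.*

*Proof.* Take $\ell=2$, so that there are $q^3(q-1)(n-2)$ test walks. In each parse some node has $e_0,e_1,e_2$ in three different branches. Its term is rare and has breaks $v_1,v_2$. Such a term is used by at most $2\max\{q(n-2),2q^2\}$ test walks. Dividing gives the bound. $\square$

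The next lemma supplies the logarithmic factor. A program that is too small has few terms at some length scale. We choose a walk that avoids all of them, and show that the program cannot assemble this walk from short pieces.

We use the following form of the Lovász Local Lemma. Suppose each of finitely many events depends on at most four of a family of independent random variables. Suppose also that for each variable, the probabilities of the events depending on it sum to at most $1/16$. Then with positive probability none of the events occurs. This follows from [AS16, Lemma 5.1.1] with $x_E=2\Pr(E)$.

**Lemma 3.8.** *Let $\sigma\ge1$ be an integer and $\ell=2^{5\sigma+10}$. If $q\ge\ell^4$ and $n\ge(q+1)\ell$, then $M>\sigma q^3/60$.*

*Proof.* Put $\kappa=\sigma/60$ and suppose that $M\le\kappa q^3$. Let $\Lambda=2^\sigma$ and $b=2^8\Lambda^4$. Then $\ell=4b\Lambda$ and $(\kappa+1)^2\le\Lambda$.

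*Choosing $i$, $k$ and $\tau$.* Since $\ell/(n-\ell)\le1/q$, each rare term is used with at most a fraction $1/q$ of the triples $(i,k,\tau)$. Fix a triple for which the set $\mathcal R$ of rare terms used with it has size at most $\kappa q^2$.

List $\mathcal R$ in program order: summands of $F_1$, then summands of $F_2$, and so on, with the output last. Cut the list into $b$ consecutive *blocks*, possibly empty, each of size at most $(\kappa+1)q^2/b$.

*Choosing a scale.* For $0\le s<\sigma$, let $\mathcal C_s$ be the set of terms as in Lemma 3.6(2) with
$$\max\{\lambda_1,\lambda_2\}\le2^s<\lambda_1+\lambda_2.$$
These sets are disjoint. Fix $s$ with $|\mathcal C_s|\le q^3/60$, and put $\lambda=2^s\le\Lambda/2$.

*Choosing the middle states.* For every term with at least four breaks, mark four of them. Draw $v_1,\dots,v_\ell$ independently and uniformly from $J$. Consider the following events.

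(a) For two given positions, the states coincide. This has probability $1/q$.

(b) For four given positions, the states form the marked set of some term. This has probability at most $24\kappa/q$.

(c) For three given positions, the states form the break set of a term in $\mathcal R$ with exactly three breaks. This has probability at most $6\kappa/q$.

(d) For a given term in $\mathcal C_s$ and a given $p$, its breaks occur in their prescribed order at positions $p$, $p+\lambda_1$, $p+\lambda_1+\lambda_2$. This has probability $q^{-3}$.

(e) For given positions $p_1<p_2<p_3<p_4$ with successive differences at most $\lambda$, the sets $\{v_{p_1},v_{p_2}\}$ and $\{v_{p_3},v_{p_4}\}$ are two-element break sets of terms in one block. By independence, this has probability at most $b\,(2(\kappa+1)/b)^2\le4\Lambda/b$.

Fix a position. The events (a), (b) and (c) involving it have total probability at most
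$$(\ell+4\kappa\ell^3+3\kappa\ell^2)/q\le8\Lambda/\ell\le2^{-11}.$$
The events (d) contribute at most $3|\mathcal C_s|/q^3\le1/20$. The events (e) contribute at most $4\lambda^3\cdot4\Lambda/b\le2^{-7}$. The total is less than $1/16$.

By the Local Lemma, some choice avoids all the events. Together with $(i,k,\tau)$ it defines a test walk. In the parse of this walk, every node has at most three breaks, every node with a rare term has at most two, and no node carries a term of $\mathcal C_s$.

*Inner segments are short.* We claim that if the path arcs in a branch are exactly $e_p,\dots,e_{p'-1}$, with $1\le p<p'\le\ell$, then $p'-p\le\lambda$.

Otherwise take a counterexample with the fewest vertices. Let $y$ be its vertex adjacent to the deleted node. The branch contains at least two arcs, so $y$ carries a term. One branch of $y$ consists of everything outside the counterexample, and its other branches are smaller than the counterexample.

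Both $v_p$ and $v_{p'}$ are breaks of $y$. There is a further break between them, since otherwise a smaller branch would contain the whole segment. So $y$ has exactly three breaks, and its term is not rare. By minimality, both subsegments have length at most $\lambda$. The term of $y$ then lies in $\mathcal C_s$, a contradiction.

*Conclusion.* Follow the path in the parse from the leaf $e_0$ to the leaf $e_\ell$. By Lemma 3.6(1), its inner nodes carry terms of $\mathcal R$, so each has at most two breaks. Each of $e_1,\dots,e_{\ell-1}$ lies in a side branch of exactly one of these nodes. Call a node a *step* if it has a side branch containing a path arc.

At a step, the path arcs occupy at least three branches, and there are at most two breaks. So the arcs split into an initial segment, one segment in a side branch, and a final segment. The initial segment consists of $e_0$ and the side segments of the earlier steps. Hence there are positions $1=p_0<p_1<\dots<p_r=\ell$ such that the $h$th step has breaks $v_{p_{h-1}}$ and $v_{p_h}$. By the claim, $p_h-p_{h-1}\le\lambda$. Therefore $r\ge(\ell-1)/\lambda>4b$.

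The path first ascends and then descends in the parse, and a parent comes later in program order than its children. So the block numbers of the steps first weakly increase and then weakly decrease. The steps thus form at most $2b$ runs, each within one block. Some run contains three consecutive steps. The first and third of them give an event of type (e), a contradiction. $\square$

#### 3.2.4. Completion of the proof

Lemma 3.4 gives
$$\beta(n,d)\le(d-1)(1+dg)\le d^2g\le4d^3\log(1+n/d).$$

For the lower bound, Theorem 3.2 gives $\beta(n,d)=\operatorname{add}(Z_{n,d})$, so $M\le3\beta(n,d)$. Lemma 3.5 gives $\beta(n,d)=\Omega(d^2\log n)$. Put $\rho=\min\{d,n/d\}$. It remains to prove that $\beta(n,d)=\Omega(d^3\log(1+\rho))$.

Suppose $\rho$ exceeds a sufficiently large absolute constant. Let $\sigma$ be the largest integer with $\ell=2^{5\sigma+10}\le\rho^{1/5}$. Then $\sigma=\Omega(\log\rho)$. We also have $\ell^4\le d^{4/5}\le q$ and $(q+1)\ell\le d\rho\le n$. So Lemma 3.8 gives the bound.

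Otherwise, $d^3\log(1+\rho)=O(d^2\min\{d,n\})$. Lemma 3.7 gives this order when $d\ge6$ and $n\ge3$. In the remaining cases $\min\{d,n\}\le5$, and Lemma 3.5 suffices.

Statement (2) is now immediate. Statement (1) follows because $\log(1+n/d)\le\gamma\log(1+\rho)$ when $\gamma\ge2$ and $n\le d^\gamma$. $\square$

## 4. Sequential covers

The trees associated to DAGs in [DS21] reveal one variable at each level. Call a cover of $\mathcal T_{n,d}$ *sequential* if the $d$ edges leaving each non-leaf vertex reveal the values of one new variable, and each leaf is matched with the outcome revealed on its path. The choice of variable may depend on earlier values. In this class the construction of Lemma 3.4 is exactly optimal.

**Theorem 4.1.** *For $d\ge3$ and $n\ge1$, the least dimension of a sequential balanced cover of $\mathcal T_{n,d}$ is $(d-1)(1+d\,g(n,d))$. In particular, it has order $d^3\log(1+n/d)$ for all such $n$ and $d$.*

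*Proof.* By Lemma 3.4, only the lower bound is needed. Let $\mathcal B$ be a sequential balanced cover.

We extend the notion of a gap to the two ends of the chain. If the leftmost revealed variable is $X_N=j$, there is a gap of type $(N,\circ,j)$. If the rightmost is $X_{n-N}=i$, there is a gap of type $(N,i,\circ)$. The *type* of a non-root, non-leaf vertex is the type of the gap in which it reveals a variable. Every gap containing an unrevealed variable is eventually split by a vertex of its type.

We first show that the stage of a vertex determines its type. By Lemma 2.1, $\mathcal M(\mathcal B)$ contains the distribution proportional to $\pi_{x_0}a_{x_0x_1}\cdots a_{x_{n-1}x_n}$ for all positive $\pi$ and $A$. So edges with the same label have the same conditional probability, as a rational function of $(\pi,A)$.

At a vertex of type $(N,i,j)$ that splits $N$ as $k+k'$, the value $u$ has probability
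$$(A^k)_{iu}(A^{k'})_{uj}\big/(A^N)_{ij}.$$
Here a left index $\circ$ means multiplication by $\pi^{\mathsf T}$, and a right index $\circ$ means multiplication by $\mathbf 1$.

Multiply the off-diagonal entries of $A$ by $\varepsilon$ and let $\varepsilon\to0$. Write $h_k(y,z)=y^k+y^{k-1}z+\dots+z^k$. For distinct states $i,u$, the leading terms are
$$(A^k)_{ii}\sim a_{ii}^k,\quad(A^k)_{iu}\sim\varepsilon a_{iu}h_{k-1}(a_{ii},a_{uu}),\quad(A^k)_{\circ u}\sim\pi_ua_{uu}^k,\quad(A^k)_{u\circ}\sim a_{uu}^k.$$
The probabilities that tend to zero are those with $u\notin\{i,j\}$. Such a value exists because $d\ge3$.

In the leading coefficient of such a probability, every irreducible factor of the numerator involves a variable with index $u$, and the denominator involves none. The fraction is therefore reduced. Its order in $\varepsilon$ and its denominator are as follows.

| type | order | denominator |
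|---|---|---|
| $(N,i,j)$ with $i\ne j$ | $1$ | $a_{ij}h_{N-1}(a_{ii},a_{jj})$ |
| $(N,i,i)$ | $2$ | $a_{ii}^N$ |
| $(N,\circ,j)$ | $1$ | $\pi_ja_{jj}^N$ |
| $(N,i,\circ)$ | $1$ | $a_{ii}^N$ |

These data determine the type. At the root no probability tends to zero, so the root is alone in its stage.

We now count types. For $i,j\in[d]$, let $S_{ij}$ be the set of $N$ such that some vertex has type $(N,i,j)$. Let $r_j$ and $r_i'$ be the numbers of vertex types of the forms $(N,\circ,j)$ and $(N,i,\circ)$.

Suppose a vertex of type $(N,i,j)$ splits $N$ as $k+k'$. Its child with value $j$ has a gap $(k,i,j)$, and its child with value $i$ has a gap $(k',i,j)$. Thus $k,k'\in S_{ij}\cup\{1\}$, and $S_{ij}$ is an addition set.

The same two children of a vertex of type $(N,\circ,j)$ have gaps $(k,\circ,j)$ and $(k',i,j)$, with $k<N$. By iteration, $N$ is a sum of at most $r_j$ elements of $S_{ij}\cup\{1\}$. Symmetrically, the length of a gap $(N,i,\circ)$ is a sum of at most $r_i'$ such elements.

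If the root reveals $X_h$, then its children with values $j$ and $i$ have gaps $(h,\circ,j)$ and $(n-h,i,\circ)$. Consequently $r_j+r_i'+d|S_{ij}|\ge g(n,d)$ for all $i,j$. The number of stages is at least
$$1+\sum_jr_j+\sum_ir_i'+\sum_{i,j}|S_{ij}|=1+\frac1d\sum_{i,j}\big(r_j+r_i'+d|S_{ij}|\big)\ge1+d\,g(n,d).$$
Each stage contributes $d-1$ to the dimension. $\square$

**Remark 4.1.** The exact formula fails for arbitrary covers. For $i\ne j$ we have
$$(A^2)_{ij}=a_{ij}(a_{ii}+a_{jj})+\sum_{u\ne i,j}a_{iu}a_{uj},$$
and the sum $a_{ii}+a_{jj}$ can be reused for $(A^2)_{ji}$. This saves $\binom d2$ additions in each squaring. By Theorem 3.2, it gives a smaller cover whenever an optimal $S$ is nonempty.

## 5. Algebraic consequences

Write $\mathcal E(\mathcal T)$ for the log-linear model of all positive distributions $p$ with $\log p\in L_{\mathcal T}$. By Lemma 2.1, every balanced cover of $\mathcal T$ contains $\mathcal E(\mathcal T)$. For $\mathcal T_{n,d}$ this is the toric homogeneous Markov chain model of [TH12]. The first statement below places the theorem of Duarte and Solus as an equality case of Theorem 3.2.

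**Corollary 5.1.**

1. *Every staged tree satisfies $\operatorname{add}(t(\mathcal T))\ge\dim\mathcal T$, with equality if and only if it is balanced. In particular, equality holds for the staged tree of a DAG if and only if the DAG is perfect.*
2. *For $n,d\ge2$, the model $\mathcal E(\mathcal T_{n,d})$ lies in a log-linear model with rational maximum likelihood estimator and dimension at most $4d^3\log(1+n/d)$.*
3. *For fixed $\gamma$ and $2\le n\le d^\gamma$, computing $\pi^{\mathsf T}A^n\mathbf 1$ by additions and multiplications takes $\Theta(d^3\log(1+n/d))$ additions. For $n=d^2$ this is $\Theta(d^3\log d)$.*

*Proof.* By Theorem 3.2, $\operatorname{add}(t(\mathcal T))=\beta(\mathcal T)\ge\dim\mathcal T$, with equality if $\mathcal T$ is balanced.

Suppose equality holds. Then $\mathcal M(\mathcal T)$ has the same dimension as the connected analytic manifold $\mathcal E(\mathcal T)$, and so contains an open subset of it. Let $p_{[v]}$ be the probability of reaching $v$. For $v,w$ in one stage, the identity $p_{[v_i]}p_{[w_j]}=p_{[v_j]}p_{[w_i]}$ holds on $\mathcal M(\mathcal T)$, hence on $\mathcal E(\mathcal T)$. As in [DG20], substituting $p_x=m_x/t(\mathcal T)$ turns it into the balance condition. The statement about DAGs follows from [DS21, Theorem 3.1].

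Part (2) follows from Theorem 3.1 and Lemma 2.1, since staged tree models have rational maximum likelihood estimators [DMS21, Proposition 11]. Part (3) combines Theorems 3.1 and 3.2. $\square$

## 6. Future directions

Theorem 3.1 does not determine the order of $\beta(n,d)$ when $d$ grows and $n$ is superpolynomial in $d$. In that range its two bounds differ by a factor $O(\min\{d,\log n/\log d\})$. Theorem 4.1 closes the gap only for sequential covers. A proof for all covers would need a replacement for the simple paths of Lemma 3.8, which have fewer than $d$ vertices.

There are also statistical questions. Do the lower bounds hold for every log-linear model with rational maximum likelihood estimator that contains the chain? The covers of Lemma 3.4 can be fitted in closed form and let the dependence vary with the time scale. It would be useful to know their power as alternatives in tests of the homogeneous Markov hypothesis.
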